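# Two Distributional Critics Can Replace an Ensemble in Tabular and Linear Fitted Q-iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Overestimation in Q-learning is commonly handled by subtracting the disagreement of several critics. We show that the disagreement of two return distributions can be far more informative than that of their means. For least squares critics in tabular and linear MDPs, subtracting $\beta$ times the Wasserstein distance of two critics prevents overestimation with high probability, whatever the actor does. The result assumes fresh samples in every round, inputs of small leverage, and sampled targets that are sub-Gaussian and spread out. For targets with well-behaved densities, $\beta$ of order $d$ (with $d$ features) or $\log N$ (with $N$ table entries) is sufficient and in general necessary. A categorical variant with $O(d)$ atoms matches the guarantee obtained from explicit confidence ellipsoids, and with dithering it needs no assumption on the spread. In contrast, every rule that only sees $d-2$ scalar least squares critics can keep a constant loss, however often the optimal action is sampled.

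## 1 Introduction

Q-learning and its actor-critic relatives maximise over estimated values, so they seek out the actions with the most favourable estimation errors (Thrun and Schwartz, 1993; van Hasselt, 2010). A common remedy is to train two critics and to distrust actions on which they disagree. The clipped target of Fujimoto et al., 2018 is of this kind, because
$$\min\{Q^A,Q^B\}=\tfrac12(Q^A+Q^B)-\tfrac12|Q^A-Q^B|.$$
But two critics can agree by accident, and among many actions the maximisation will find one on which they do. This suggests larger ensembles (Lan et al., 2020; An et al., 2021). Theory for exploration points the same way. With $d$ linear features, ensemble sampling works with $d$ members up to logarithmic factors (Janz et al., 2024) and can fail with $d/2$ (Janz et al., 2026).

Birr et al., 2024 propose to keep two critics and to draw the missing information from distributional reinforcement learning (DRL). They steer the update by the variance of the learned return, or they subtract a multiple of the Wasserstein distance between the critics. Both mechanisms perform well in experiments. Their convergence theorem, and the bandit computations added by Döring et al., 2025, concern the first mechanism. The question behind the approach is left open: can return distributions control overestimation in a way that their means cannot? There is reason for doubt, since tabular and linear DRL often produce exactly the same means as ordinary RL (Lyle et al., 2019).

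We answer the question affirmatively for least squares critics. Our positive results assume independent samples and that no single input dominates the regression.

(i) If the targets are sub-Gaussian and spread out, the error of the estimated mean is at most $\beta$ times the Wasserstein distance of the critics, simultaneously for all state-action pairs (Theorem 1). For Gaussian-like targets $\beta$ is of order $d$, or $\log N$ in a table. No resampling, injected noise or knowledge of the noise level is needed.

(ii) With such targets and fresh samples in every round, Wasserstein reduced fitted Q-iteration in tabular and linear MDPs does not overestimate. With a greedy actor, its loss against any policy depends only on the disagreement along that policy (Theorem 2). In finite MDPs with noisy rewards, a long horizon and enough samples, bootstrapping creates the required spread, even from Bernoulli rewards (Proposition 3).

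(iii) Two categorical critics with $O(d)$ atoms and dithered targets match the guarantee of pessimistic value iteration with the explicit confidence width (Theorem 4).

(iv) Scalar critics cannot do this, however they are combined. With $d-2$ of them the loss need not vanish, and with $K$ of them in a table it can grow like $N^{1/(K-1)}$ (Theorem 5). The orders of $\beta$ and of the number of atoms are optimal. Sampling the target matters: with the usual target, which uses the entire next-state distribution, the required $\beta$ can grow faster than exponentially in $d$ (Theorem 6).

The Wasserstein penalty also appears in Cetin and Celiktutan, 2023. Zanger et al., 2024 use Wasserstein disagreement for exploration, as a proxy for the distributional error in their bounds. The closest earlier idea is due to Clements et al., 2019. They estimate epistemic variance from two quantile networks and note that the estimate concentrates if the outputs are uncorrelated. We derive the concentration from the regression itself and make it uniform over actions. Wang et al., 2024 prove a different benefit of DRL, namely variance-dependent bounds obtained by optimising over likelihood confidence sets. The passage from a valid penalty to a policy guarantee is the pessimism argument of Jin et al., 2021, and our key lemma follows the scheme of the proof of Dvoretzky's theorem in Milman, 1971.

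## 2 Problem setting and heuristics

Fix a Markov decision process with rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. We write $x=(s,a)$ for state-action pairs. The spaces may be infinite, and all maps are assumed measurable.

To treat tables and features together, we divide the state-action space into $N$ blocks and fix features $\varphi(x)\in\mathbb R^d$. A function is called *linear* if on each block it equals $\langle\varphi(x),\theta\rangle$ for some $\theta$. We assume that constants are linear. A table has $d=1$ and one block per pair, while linear function approximation has $N=1$. The MDP is *linear* if $x\mapsto\mathbb E[f(R,S')\mid x]$ is linear for every bounded $f$. Every finite MDP is linear in the tabular sense.

In one regression step we have fixed inputs $x_1,\dots,x_n$, a fixed split of the indices into $I_A$ and $I_B$, and independent real targets $Y_1,\dots,Y_n$. On each block let $\Lambda_A$ be the sum of $\varphi(x_i)\varphi(x_i)^\top$ over the inputs of that block with $i\in I_A$, and define $\Lambda_B$ likewise. Both are assumed invertible. For $i\in I_{A/B}$ with $x_i$ in the block of $x$, put $w_i(x)=\varphi(x)^\top\Lambda_{A/B}^{-1}\varphi(x_i)$. All other weights are zero. The critics are
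$$\eta^{A/B}(x)=\sum_{i\in I_{A/B}}w_i(x)\,\delta_{Y_i}.\tag{1}$$
Their distribution functions $F^{A/B}_x(z)$ are the least squares fits of $\mathbf 1_{Y_i\le z}$. In a table the critics are empirical distributions. In general they are signed measures of mass one, as in Bellemare et al., 2019. Their means $Q^{A/B}(x)$ are the ordinary least squares estimates. We set
$$\bar Q(x)=\tfrac12\big(Q^A(x)+Q^B(x)\big),\qquad W(x)=\int_{\mathbb R}|F^A_x(z)-F^B_x(z)|\,dz,$$
so that $W$ is the 1-Wasserstein distance whenever the critics are probability measures.

The weights reproduce linear functions, that is, $\sum_{i\in I_{A/B}}w_i(x)q(x_i)=q(x)$ for linear $q$. Their norm is the usual confidence width,
$$u(x)^2:=\sum_i w_i(x)^2=\varphi(x)^\top(\Lambda_A^{-1}+\Lambda_B^{-1})\varphi(x).$$
The *leverage* is $\max_i w_i(x_i)$. In a table it is the reciprocal of the smallest number of samples that a critic has at a pair. Throughout we fix $\delta\in(0,1)$ and put
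$$D=3d+\log(3N/\delta),\qquad p=\frac{1}{2^{13}D}.$$

Here is why distributions help. Suppose the targets have scale $\sigma$. The difference $Q^A-Q^B$ vanishes on a hyperplane of feature vectors, and on that hyperplane the error of $\bar Q$ can still be of order $\sigma\sqrt d\,u(x)$. Now cut the range of the targets into $k$ cells and place a tent function of slope one on each. Integrating $\eta^A-\eta^B$ against the tents gives $k$ nearly independent linear functions of $\varphi(x)$, each of size $\sigma k^{-3/2}u(x)$. The Wasserstein distance dominates the sum of their absolute values. If $k$ is a large multiple of $d$, no feature vector makes most of them small. Hence $W(x)\gtrsim\sigma u(x)/\sqrt d$ everywhere, and $\beta\approx d$ covers the error. The cells of the distribution act as the members of an ensemble.

## 3 Wasserstein reduced fitted Q-iteration

The heuristic requires the targets to occupy many cells. Recall that $Y$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. We call the targets *$\beta$-spread* if for every block there is an $\varepsilon>0$ such that each target of that block is $\beta\varepsilon$-sub-Gaussian and satisfies
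$$\sup_{z\in\mathbb R}\mathbb P(|Y_i-z|<\varepsilon)\le p.\tag{2}$$
The scale $\varepsilon$ may differ between blocks and need not be known.

**Theorem 1.** *Suppose the following conditions are satisfied:*

*(i) $\mathbb EY_i=q(x_i)$ for a linear function $q$,*

*(ii) the leverage is at most $p$,*

*(iii) the targets are $\beta$-spread.*

*Then, with probability at least $1-\delta$,*
$$|\bar Q(x)-q(x)|\le\beta\,W(x)\qquad\text{for all }x.\tag{3}$$
*Moreover, whenever $\mathbb E\eta^A(x)=\mathbb E\eta^B(x)$,*
$$\mathbb EW(x)\le u(x)\int_{\mathbb R}\max_i\sqrt{F_i(z)(1-F_i(z))}\,dz,\tag{4}$$
*where $F_i$ is the distribution function of $Y_i$ and $i$ runs over the inputs in the block of $x$.*

The integral in (4) is at most $H/2$ for targets in $[0,H]$. It is at most $2\sqrt\pi\,\sigma$ if the targets of the block share a $\sigma$-sub-Gaussian law. In a table the penalty therefore adapts to the local noise level. Condition (ii) does not depend on the desired accuracy and allows arbitrarily unbalanced data.

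**Algorithm 1** Wasserstein reduced fitted Q-iteration with sampled targets

**Require:** inputs $x_1,\dots,x_n$, split $I_A,I_B$, weight $\beta$, laws $\nu_0(s)$ with mean $V_0(s)=0$

**for** $t=1,\dots,T$ **do**

1. For every $i$ draw a fresh transition $(R_i,S_i')$ from $x_i$ and an independent $Z_i\sim\nu_{t-1}(S_i')$.
2. Fit $\eta_t^A,\eta_t^B$ to the targets $Y_i=R_i+\gamma Z_i$ by (1), and put $L_t=\bar Q_t-\beta W_t$.
3. Choose an actor $\pi_t$. Let $V_t(s)$ be $L_t(s,\pi_t(s))$ clipped to $[0,H]$.
4. Turn the mixture $\frac12(\eta^A_t+\eta^B_t)(s,\pi_t(s))$ into a probability law $\nu_t(s)$ with mean $V_t(s)$.

**return** the policy $\hat\pi$ that plays $\pi_T,\pi_{T-1},\dots,\pi_1$ and then continues arbitrarily

The actor may depend on all data seen so far. We call it *greedy* if $\pi_t(s)$ maximises $L_t(s,\cdot)$. Any implementation of step 4 is allowed, and two are natural:

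(a) In a table, translate the mixture.

(b) In general, draw $Z$ from the normalised positive part of the mixture and clip $Z+c$ to $[0,H]$, with $c$ chosen to give the right mean. With $\nu_0=\delta_0$, all targets then lie in $[0,H]$.

We call a round $\beta$-spread if its targets are $\beta$-spread conditionally on the earlier rounds.

**Theorem 2.** *Let the MDP be linear and the leverage at most $p$. Outside an event of probability at most $T\delta$, the following holds for all states $s$ whenever all rounds are $\beta$-spread.*

*(i) For every choice of actors, $V_T(s)\le V^{\hat\pi}(s)\le V^*(s)$.*

*(ii) For greedy actors and every policy $\pi$,*
$$V^\pi(s)-V^{\hat\pi}(s)\le\gamma^TH+2\beta\,\mathbb E^\pi_s\sum_{j<T}\gamma^jW_{T-j}(S_j,A_j).$$

*With implementation (b) we have $\mathbb EW_t(x)\le Hu(x)/2$ for all $t$ and $x$.*

Noisy or poorly sampled regions that an optimal policy avoids do not enter the bound in (ii).

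**Choice of $\beta$:** Suppose the targets of each block are $\sigma$-sub-Gaussian with densities at most $\kappa/\sigma$, where $\sigma$ may depend on the block. Taking $\varepsilon=p\sigma/(2\kappa)$ shows that they are $\beta$-spread for
$$\beta\ge2\kappa/p=2^{14}\kappa\,\big(3d+\log(3N/\delta)\big).\tag{5}$$
Gaussian and uniform laws of a common scale allow $\kappa=1/2$. If rewards have a conditional density at most $M$ given $(s,a,s')$, then under (b) every round is $\beta$-spread for $\beta\ge MH/p$.

For Bernoulli targets, $W$ is just $|Q^A-Q^B|$, so one might expect the benefit to disappear with discrete rewards. This is where learning the *return* distribution helps, because the return accumulates the noise of many steps.

**Proposition 3.** *There is a universal constant $C$ with the following property. Consider a finite MDP in the tabular setting in which the reward has conditional variance at least $v>0$ given $(s,a,s')$. Use implementation (a), and let $\nu_0$ be the law of $\sum_{j\ge0}\gamma^jU_j$ with independent uniform $U_j\in\{\pm\frac12\}$. Suppose that*
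$$vH\ge C\log(1/p),\qquad\beta\ge Cp^{-1}\sqrt{H/v},$$
*and that each critic has at least $CD(T^2/p^2+\beta^2H^2)$ inputs at every pair. Then, with probability at least $1-2T\delta$, all rounds are $\beta$-spread and conclusions (i) and (ii) of Theorem 2 hold.*

The required weight is again logarithmic in the size of the table.

## 4 Categorical critics

For Gaussian-like targets the penalty of Section 3 is at most of order $D\sigma u(x)$, whereas the error is at most of order $\sqrt D\,\sigma u(x)$. The gap arises because $W$ also measures coarse fluctuations, which the proof does not use. Categorical critics let us remove them.

Run Algorithm 1 with implementation (b) and move each target to an evenly spaced grid in one of two ways. Both preserve the mean.

- *Rounding.* Round the target at random to a neighbouring multiple of $H/k$, without bias. This gives $m=k+1$ atoms. If the target has a density at most $\kappa/H$, each atom receives mass at most $\kappa/k$.
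- *Dithering.* After rounding, add an independent uniform element of $\{-H/2+jH/k:0\le j\le k\}$. This gives $m=2k+1$ atoms, each of mass at most $1/(k+1)$, for every target law.

Then replace the penalty $\beta W_t(x)$ by
$$H\,\|\eta^A_t(x)-\eta^B_t(x)\|_1,\tag{6}$$
where $\|\cdot\|_1$ is the sum of the absolute masses of the atoms. There is no weight left to tune.

**Theorem 4.** *Let the MDP be linear and the leverage at most $p$. Suppose that in every round each target has conditional mass at most $p$ on each atom. With dithering and $m=2\lceil1/p\rceil+1=O(D)$ atoms this is automatic. Then, with the penalty (6) and any actors, $V_T\le V^{\hat\pi}\le V^*$ with probability at least $1-T\delta$. For greedy actors, every state $s$ and every fixed policy $\pi$,*
$$\mathbb E\big[V^\pi(s)-V^{\hat\pi}(s)\big]\le(\gamma^T+T\delta)H+2H\sqrt m\;\mathbb E^\pi_s\sum_{j<T}\gamma^ju(S_j,A_j).$$

For $m=O(D)$ this is, up to a constant factor, the bound that pessimistic value iteration (Jin et al., 2021) gives in our sampling model with an explicit penalty of order $H\sqrt D\,u(x)$. The penalty (6) is read off from the outputs of the two critics alone.

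## 5 Lower bounds

All examples have a single state and a single regression step, and we allow real-valued rewards. A *scalar rule* is any randomised map that chooses an action from the fitted mean functions of $K$ critics. These critics are trained by least squares on the same inputs with independent rewards. Maximising the minimum of the critics, or their mean minus any disagreement penalty, is a scalar rule. The *Wasserstein rule* maximises $\bar Q-W/p$, where we take $\delta=1/20$. The *loss* is the gap in mean reward to the best action, and $C$ denotes a universal constant.

**Theorem 5.** *(i) Let $d\ge3$, let the actions form the unit ball of $\mathbb R^{d-1}$, and let $\varphi(a)=(1,a)$. For an unknown orthonormal basis $b_1,\dots,b_{d-1}$, let the reward of $a$ have law $\mathcal N(c\langle a,b_1\rangle,1)$. Each critic has $n$ inputs at each of $\pm b_1$ and $n_0\ge1/p$ inputs at each of $\pm b_2,\dots,\pm b_{d-1}$. There is $c=c(d,n_0)>0$ such that for all $n\ge\max\{n_0,c^{-2}\}$:*

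- *every scalar rule with $K\le d-2$ has, for some basis, loss at least $c/2$ with probability at least $1/3$;*
- *the Wasserstein rule has, for every basis, loss at most $Cd/\sqrt n$ with probability at least $9/10$.*

*(ii) Consider a table with $N$ actions and $n\ge1/p$ inputs per action and critic. Let $K\ge2$ and suppose $M:=(N/800)^{1/(K-1)}\ge2$. One unknown action has rewards $\mathcal N(\mu,1)$ with $\mu\ge M/\sqrt{Kn}$, and the others have rewards $\mathcal N(0,M^2)$. Then:*

- *every scalar rule has, on some such instance, loss at least $M/\sqrt{Kn}$ with probability at least $1/2$;*
- *the Wasserstein rule has, on every such instance, loss at most $C\log N/\sqrt n$ with probability at least $9/10$.*

In (ii) all counts are equal, so access to visit counts would not help a scalar rule.

To show that our other choices are necessary, let the actions be all $a\in\mathbb R^d$ with $\sum_ja_j=1$, where $d\ge4$, and let $\varphi(a)=a$. Each critic has $n$ inputs at each unit vector $e_j$. The targets are independent and identically distributed with mean zero. We say that $\beta$ *fails* if
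$$\liminf_{n\to\infty}\ \mathbb P\big(\bar Q(a)-\beta W(a)>0\text{ for some }a\big)\ge1/3.$$

**Theorem 6.** *There is a universal $c>0$ such that the following holds.*

*(i) For targets uniform on $[-\frac12,\frac12]$, every $\beta\le cd$ fails. In a table with $N$ such actions and $N$ large, every $\beta\le c\log N$ fails.*

*(ii) For non-constant targets with at most $d-1$ values, every $\beta$ fails.*

*(iii) Let the rewards $R_i$ be uniform on $[-\frac12,\frac12]$, let $\tau\ge1$, and replace $\delta_{Y_i}$ in (1) by $\mathcal N(R_i,\tau^2)$. Then every $\beta\le c\,(2\tau)^{d-2}\sqrt{(d-1)!}$ fails.*

Part (iii) describes the usual distributional target when the discounted next-state return has law $\mathcal N(0,\tau^2)$. Convolution with this law erases the fine fluctuations on which Theorem 1 relies. If one draws a single $Y_i\sim\mathcal N(R_i,\tau^2)$ instead, then (5) applies with $\kappa=1/2$, and $\beta$ of order $d$ suffices in the same example.

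## 6 Summary and limitations

In tabular and linear least squares models, the disagreement of two distributional critics with spread-out targets is a uniform confidence bound. A bounded number of scalar critics cannot give a comparable guarantee. By Theorem 6(ii) the critics still need about $d$ atoms, so there is no saving in the number of outputs. The gain is that the randomness of the returns already makes these outputs diverse.

Our constants are large. The results identify orders of growth for a high-probability guarantee and do not justify the small weights used in practice. The leverage condition forces at least $d/p$ inputs per critic and block. We do not treat the reuse of samples across rounds, quantile regression or neural critics, and we have run no experiments. Theorem 6(iii) suggests testing sampled targets in Wasserstein reduced deep agents.

## A Proofs of the upper bounds

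We write $\|\cdot\|$ for the Euclidean norm and use two standard facts.

- The unit sphere of a normed space of dimension at most $d$ has an $r$-net with at most $(1+2/r)^d$ points.
- If a function $f$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then $\mathbb P(|f-\mathbb Ef|>r)\le2\exp(-2r^2/\sum_ic_i^2)$ (McDiarmid, 1989).

For a finitely supported signed measure $\mu$ define
$$\|\mu\|_\varepsilon=\sup\Big\{\int f\,d\mu:\ f\text{ is 1-Lipschitz and }|f|\le\varepsilon\Big\}.$$
Clearly $\|\mu\|_\varepsilon\le\varepsilon\|\mu\|_1$. If $\mu$ has mass zero, integration by parts also gives $\|\mu\|_\varepsilon\le\int|\mu((-\infty,z])|\,dz$. The Wasserstein distance itself fluctuates on the order of its mean, but this truncated version concentrates.

**Lemma 7.** *Let $Y_1,\dots,Y_n$ be independent and satisfy (2). Let $E\subseteq\mathbb R^n$ be a subspace of dimension at most $d$ on which $\|w\|_\infty^2\le p\|w\|^2$. Write $\mu_w=\sum_iw_i\delta_{Y_i}$. With probability at least $1-2\cdot9^de^{-D}$,*
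$$\|\mu_w\|_\varepsilon\ge\varepsilon\sqrt{2D}\,\|w\|\qquad\text{for all }w\in E.$$

*Proof.* **Step 1: The expectation.** Fix $w\in E\setminus\{0\}$ and put $h(w)=\mathbb E\|\mu_w\|_\varepsilon$. For a shift $b\in[0,2\varepsilon)$ consider the tents
$$f_j(z)=(\varepsilon-|z-b-2j\varepsilon|)_+,\qquad j\in\mathbb Z.$$
Every sum $\sum_j\pm f_j$ is 1-Lipschitz and bounded by $\varepsilon$. Hence $\|\mu_w\|_\varepsilon\ge\sum_j|X_j|$, where $X_j=\sum_iw_if_j(Y_i)$.

Let $\tilde X_j=X_j-\mathbb EX_j$ and $v_j=\mathbb E\tilde X_j^2$. By (2), $v_j\le p\varepsilon^2\|w\|^2$. The independent summands of $\tilde X_j$ are bounded by $\varepsilon\|w\|_\infty$, so
$$\mathbb E\tilde X_j^4\le3v_j^2+\varepsilon^2\|w\|_\infty^2v_j\le4p\varepsilon^2\|w\|^2v_j.$$
Hölder's inequality gives $v_j\le(\mathbb E|\tilde X_j|)^{2/3}(\mathbb E\tilde X_j^4)^{1/3}$. Together with $\mathbb E|\tilde X_j|\le2\mathbb E|X_j|$ this yields
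$$\mathbb E|X_j|\ge\frac{v_j}{4\sqrt p\,\varepsilon\|w\|}.$$
By Cauchy-Schwarz and (2), $(\mathbb Ef_j(Y_i))^2\le p\,\mathbb Ef_j(Y_i)^2$. Therefore
$$\sum_jv_j\ge(1-p)\sum_iw_i^2\,\mathbb E\sum_jf_j(Y_i)^2.$$
For every $z$, the average of $\sum_jf_j(z)^2$ over the shift $b$ is $\varepsilon^2/3$. Since $p\le1/4$, some shift gives $\sum_jv_j\ge\varepsilon^2\|w\|^2/4$. Thus
$$h(w)\ge\frac{\varepsilon\|w\|}{16\sqrt p}.\tag{7}$$

**Step 2: Concentration.** Changing $Y_i$ changes $\|\mu_w\|_\varepsilon$ by at most $2\varepsilon|w_i|$. By McDiarmid's inequality and (7),
$$\mathbb P\Big(\big|\|\mu_w\|_\varepsilon-h(w)\big|>\tfrac14h(w)\Big)\le2\exp\Big(-\frac{h(w)^2}{32\varepsilon^2\|w\|^2}\Big)\le2e^{-1/(2^{13}p)}=2e^{-D}.$$

**Step 3: All directions.** The map $w\mapsto\|\mu_w\|_\varepsilon$ is a seminorm, and $h$ is a norm on $E$ by (7). Take a $\frac14$-net, in this norm, of its unit sphere. With probability at least $1-2\cdot9^de^{-D}$ we have $\|\mu_w\|_\varepsilon\in[\frac34,\frac54]$ on the net. The maximum $M$ of the seminorm on the sphere then satisfies $M\le\frac54+\frac M4$, so $M\le\frac53$. Its minimum is therefore at least $\frac34-\frac5{12}=\frac13$. For all $w\in E$ we obtain
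$$\|\mu_w\|_\varepsilon\ge\frac{h(w)}3\ge\frac{\varepsilon\|w\|}{48\sqrt p}=\frac43\,\varepsilon\sqrt{2D}\,\|w\|.\qquad\square$$

*Proof of Theorem 1.* Fix a block and its $\varepsilon$, and consider only the inputs of this block. Replacing $\varphi(x)$ in the definition of the weights by an arbitrary $\psi\in\mathbb R^d$ gives a subspace $E^+$ of weight vectors, of dimension at most $d$. Let $E^-$ be obtained by changing the signs of the coordinates in $I_B$. For $i\in I_A$, Cauchy-Schwarz and condition (ii) give
$$(\psi^\top\Lambda_A^{-1}\varphi(x_i))^2\le p\,\psi^\top\Lambda_A^{-1}\psi\le p\|w\|^2,$$
and the same holds for $I_B$. Lemma 7 therefore applies to $E^-$. With the probability stated there,
$$\|\eta^A(x)-\eta^B(x)\|_\varepsilon\ge\varepsilon\sqrt{2D}\,u(x)\quad\text{for all }x\text{ in the block}.$$

Put $\xi_i=Y_i-\mathbb EY_i$. For a unit vector $w$, sub-Gaussianity gives $\mathbb P(\langle w,\xi\rangle>\beta\varepsilon\sqrt{2D})\le e^{-D}$. A $\frac12$-net shows that, with probability at least $1-5^de^{-D}$, we have $|\langle w,\xi\rangle|\le2\beta\varepsilon\sqrt{2D}\|w\|$ on all of $E^+$. The weights reproduce $q$, so $\bar Q(x)-q(x)=\frac12\langle w(x),\xi\rangle$. On both events,
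$$|\bar Q(x)-q(x)|\le\beta\varepsilon\sqrt{2D}\,u(x)\le\beta\,\|\eta^A(x)-\eta^B(x)\|_\varepsilon.\tag{8}$$
The right-hand side is at most $\beta W(x)$. Summed over the blocks, the failure probability is at most $3Ne^{3d-D}=\delta$. This proves (3).

If $\mathbb E\eta^A(x)=\mathbb E\eta^B(x)$, then $F^A_x(z)-F^B_x(z)$ has mean zero and variance $\sum_iw_i(x)^2F_i(z)(1-F_i(z))$. Bounding its absolute moment by its standard deviation and integrating over $z$ proves (4). This part uses none of the conditions (i) to (iii). $\square$

*Proof of Theorem 2.* Let $q_t(x)=\mathbb E[R+\gamma V_{t-1}(S')\mid x]$, with $V_{t-1}$ held fixed. This function is linear and takes values in $[0,H]$. Conditionally on the earlier rounds, the targets of round $t$ are independent with means $q_t(x_i)$. By Theorem 1, the probability that round $t$ is $\beta$-spread and (3) fails in it is at most $\delta$.

Suppose (3) holds in all rounds. Then $q_t-2\beta W_t\le L_t\le q_t$. Since $q_t\in[0,H]$, clipping gives
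$$L_t(s,\pi_t(s))\le V_t(s)\le q_t(s,\pi_t(s)).\tag{9}$$
By the right inequality and induction, $V_t$ is at most the expected discounted reward from playing $\pi_t,\dots,\pi_1$ for $t$ steps. Rewards are non-negative, so (i) follows.

For a greedy actor, the left inequality gives, for every action $a$,
$$V_t(s)\ge\mathbb E[R+\gamma V_{t-1}(S')\mid s,a]-2\beta W_t(s,a).$$
Iterating along $\pi$ yields
$$V_T(s)\ge\mathbb E^\pi_s\sum_{j<T}\gamma^j\big(R_j-2\beta W_{T-j}(S_j,A_j)\big).$$
The rewards from time $T$ on contribute at most $\gamma^TH$ to $V^\pi(s)$. Combined with (i), this proves (ii).

Finally, given the earlier rounds, the probability that a target drawn at $x$ lies in a given set is of the form $\mathbb E[f(R,S')\mid x]$, and so is linear in $x$. The weights reproduce it, so both critics have the same conditional expectation. Under (b), inequality (4) now gives $\mathbb EW_t(x)\le Hu(x)/2$. $\square$

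*Proof of Theorem 4.* Let $\varepsilon$ be half the grid spacing. An open interval of length $2\varepsilon$ contains at most one atom, so (2) holds. The grid has length at most $2H$, so the targets are $H$-sub-Gaussian by Hoeffding's lemma. They are therefore $\beta$-spread with $\beta=H/\varepsilon$. The right-hand side of (8) is then at most $H\|\eta^A(x)-\eta^B(x)\|_1$. Hence the proof of Theorem 2 applies with the penalty (6) in place of $\beta W_t$.

As in that proof, both critics have the same conditional expectation. If $\theta_1,\dots,\theta_m$ are the atoms, then conditionally on the earlier rounds
$$\mathbb E\|\eta_t^A(x)-\eta_t^B(x)\|_1\le\sum_{j=1}^m\Big(\sum_iw_i(x)^2\,\mathbb P(Y_i=\theta_j)\Big)^{1/2}\le\sqrt m\,u(x).$$
Take expectations in the analogue of Theorem 2(ii), and bound the loss by $H$ on the exceptional event. $\square$

## B Bootstrapping spreads the targets

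We use two published inequalities. First, a random variable $Y$ with characteristic function $\psi$ satisfies
$$\sup_z\mathbb P(|Y-z|\le\varepsilon)\le C_0\,\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\psi(\omega)|\,d\omega$$
with a universal constant $C_0$ (Esseen, 1966). Second, the empirical distribution function of $n$ independent samples is uniformly within $\rho$ of the true one, except with probability $2e^{-2n\rho^2}$ (Massart, 1990). We call two laws *$\rho$-close* if their distribution functions differ by at most $\rho$ everywhere.

*Proof of Proposition 3.* **Step 1: An invariant class of laws.** Since $v\le1/4$, the assumptions imply $\gamma\ge1/2$ for large $C$. Put $\lambda=vH/10$ and $g(\omega)=\exp(-\lambda\min\{\omega^2,1\})$. Call a law *good* if its characteristic function has modulus at most $g$. Translations and mixtures of good laws are good.

Let $R$ take values in an interval of length one and have variance at least $v$, and let $R'$ be an independent copy. For $|\omega|\le2$, the bound $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives
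$$|\mathbb Ee^{i\omega R}|^2=\mathbb E\cos(\omega(R-R'))\le1-4v\omega^2/\pi^2\le e^{-2v\omega^2/5}.$$
Consequently
$$|\mathbb Ee^{i\omega R}|\,g(\gamma\omega)\le g(\omega)\qquad\text{for all }\omega.\tag{10}$$
For $|\omega|\le1/\gamma$ this follows from $\lambda(1-\gamma^2)\le v/5$. For larger $|\omega|$ we have $g(\gamma\omega)=g(\omega)$.

So $R+\gamma Z$ is good whenever $Z$ is good and independent of $R$. The initial law is good as well. Indeed, by (10) its characteristic function $\psi_0$ satisfies $|\psi_0(\omega)|/g(\omega)\le|\psi_0(\gamma^k\omega)|/g(\gamma^k\omega)$ for all $k$, and the right-hand side tends to one.

Put $\varepsilon=2H/\beta$. By Esseen's inequality, a good law gives mass at most $C_0(\varepsilon\sqrt{\pi/\lambda}+2e^{-\lambda})$ to any interval of length $2\varepsilon$. For large $C$ this is at most $p/2$.

**Step 2: Induction over the rounds.** Let $\rho=\min\{p/(4T),1/(8\beta H)\}$. For $C\ge64$ each critic has at least $D/\rho^2$ inputs per pair, so in particular the leverage is at most $p$. By Massart's inequality and Theorem 1, with probability at least $1-2T\delta$ the following two statements hold. In every round each critic is $\rho$-close to the target law at every pair, and (3) holds in every $\beta$-spread round.

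On this event we show by induction that each $\nu_t(s)$ is supported in $[-2H,2H]$ and is $t\rho$-close to a good law. This holds for $t=0$. Assume it for $t-1$.

The targets of round $t$ lie in $[-2H+2,2H-1]$, so they are sub-Gaussian with constant $2H=\beta\varepsilon$. Given $S'$, the reward and $Z$ are independent. By Step 1, each target law is therefore $(t-1)\rho$-close to a good law. It gives mass at most $p/2+2T\rho\le p$ to intervals of length $2\varepsilon$. Thus round $t$ is $\beta$-spread, and (3) and (9) hold in it.

The two critics are $2\rho$-close to each other, so $W_t\le8H\rho\le1/\beta$. By (3) and (9), step 4 of the algorithm translates the mixture by at most $\beta W_t\le1$. The support therefore stays in $[-2H,2H]$. The mixture is $t\rho$-close to a good law, and so is its translate. This completes the induction. Since (3) holds in all rounds, the conclusions of Theorem 2 follow as in its proof. $\square$

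## C Proofs of the lower bounds

*Proof of Theorem 5.* **The Wasserstein rule.** The leverage is at most $1/n_0$ in (i) and equals $1/n$ in (ii). The targets are $(1/p)$-spread by (5). Let $a^*$ be the best action. On the event (3), the chosen action $\hat a$ satisfies
$$q(\hat a)\ge\bar Q(\hat a)-W(\hat a)/p\ge\bar Q(a^*)-W(a^*)/p\ge q(a^*)-2W(a^*)/p.$$
Both critics have the same inputs, so (4) applies. In both examples $u(a^*)^2\le2/n$, and the block of $a^*$ contains at most three target laws, all Gaussian with variance one. Hence $\mathbb EW(a^*)\le6\sqrt{2\pi/n}$. Markov's inequality at level $1/20$ gives the two upper bounds.

**Scalar rules in (i).** We may assume $K=d-2$. Draw the basis uniformly at random. The inputs are symmetric, so the fitted intercepts are independent of the basis and of the fitted slopes. The slopes are
$$\theta^j=\Big(c+\frac{g_j}{\sqrt{2n}}\Big)b_1+\frac{G_j}{\sqrt{2n_0}},\qquad j=1,\dots,K,$$
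with independent standard Gaussians $g_j\in\mathbb R$ and $G_j\in b_1^\perp$. Let $P$ be the orthogonal projection onto the span of the slopes.

Since $\dim b_1^\perp=K$, the smallest singular value $s_{\min}$ of $(G_1,\dots,G_K)$ is almost surely positive. For $n\ge c^{-2}$, comparing the two components of a linear combination of the slopes gives
$$\|Pb_1\|\le c\,\big(\sqrt K+\|g\|\big)\sqrt{2n_0}\,/s_{\min}.$$
So we can choose $c=c(d,n_0)$ such that $\|Pb_1\|\le\frac12$ with probability at least $2/3$.

The joint density of the slopes depends on the basis only through the inner products $\langle b_1,\theta^j\rangle$. Given the critics, the law of $b_1$ is therefore invariant under the reflection $b_1\mapsto b_1'=2Pb_1-b_1$, which preserves $Pb_1$. If $\|Pb_1\|\le\frac12$, every action satisfies $\langle a,b_1\rangle+\langle a,b_1'\rangle\le1$. On this event the chosen action thus has $\langle a,b_1\rangle\le\frac12$ with conditional probability at least $1/2$. So the loss is at least $c/2$ with probability at least $1/3$. This holds on average over the basis, and hence for some basis.

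**Scalar rules in (ii).** Choose the best action uniformly, and let $\mu=MU/\sqrt{Kn}$ with $U$ uniform on $[1,2]$. Multiply the $K$ estimates of each action by $\sqrt n$. A suboptimal action then has law $P_0=\mathcal N(0,M^2I_K)$. Let $P_1$ be the law for the best action. Under $P_1$, the coordinate along $(1,\dots,1)/\sqrt K$ is $MU+g$ with a standard Gaussian $g$. The other $K-1$ coordinates are independent standard Gaussians.

The second moment $\int(dP_1/dP_0)^2dP_0$ factorises over these coordinates. Each of the last $K-1$ contributes $M/\sqrt{2-M^{-2}}\le M$. Since $U+g/M$ has density at most one, the first contributes at most
$$\sqrt{2\pi}\,\mathbb Ee^{(U+g/M)^2/2}\le\sqrt{2\pi}\,e^4\,\mathbb Ee^{g^2/4}\le200.$$
Let $\ell_a$ be the ratio $dP_1/dP_0$ evaluated at the estimates of action $a$. Any rule finds the best action with probability at most
$$\frac1N\,\mathbb E_{P_0^{\otimes N}}\max_a\ell_a\le\frac1N\Big(\sum_a\mathbb E_{P_0}\ell_a^2\Big)^{1/2}\le\Big(\frac{200M^{K-1}}N\Big)^{1/2}=\frac12.$$
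Otherwise it loses $\mu\ge M/\sqrt{Kn}$. $\square$

*Proof of Theorem 6.* Let $\xi\in\mathbb R^d$ have coordinates $\bar Q(e_j)$, and let $\Delta(z)\in\mathbb R^d$ have coordinates $F^A_{e_j}(z)-F^B_{e_j}(z)$. Extend $W$ to a seminorm on $\mathbb R^d$ by $W(y)=\int|\langle y,\Delta(z)\rangle|\,dz$. It suffices to find $y\perp\mathbf 1$ with $\langle y,\xi\rangle>\beta W(y)$, because then the action $e_1+ty$ is overestimated for large $t$.

**A common construction.** Take bounded functions $f_0,\dots,f_r$ of a sample, with $r\le d-2$. Assume that $f_0$ has mean zero and that $1,f_1,\dots,f_r$ are linearly independent in $L^2$. Let $\zeta_j$ be the average of $f_0$ over all $2n$ samples at $e_j$. Let $M_{l,j}$ be the average of $f_l$ over the samples of critic $A$ at $e_j$, minus that of critic $B$. Let $y$ be a unit vector orthogonal to $\mathbf 1,M_1,\dots,M_r$ that maximises $\langle y,\zeta\rangle$.

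Sums and differences of the two critics' averages are uncorrelated. By the central limit theorem, $\sqrt{2n}\,\zeta$ and $\sqrt{2n}\,(M_1,\dots,M_r)$ thus converge jointly to independent Gaussians. In the limit, $\mathbf 1,M_1,\dots,M_r$ are almost surely linearly independent, and at such points the distance to their span is continuous. Hence
$$\sqrt{2n}\,\langle y,\zeta\rangle\ \Longrightarrow\ \sqrt{\operatorname{Var}f_0}\;\chi_{d-1-r},\tag{11}$$
where $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$.

**Part (i).** Divide $[-\frac12,\frac12]$ into $k=\lfloor d/2\rfloor$ equal cells. Let $f_1,\dots,f_{k-1}$ be the indicators of all cells but one. Let $f_0$ map a point to the midpoint of its cell, so that $\operatorname{Var}f_0\ge1/16$. By (11) there is a universal $c_1>0$ such that $\langle y,\zeta\rangle\ge c_1\sqrt{d/n}$ with limiting probability at least $11/12$.

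Condition on the cells of all targets. Then $y$ and $\zeta$ are fixed, and the targets are independent and uniform in their cells. The conditional mean of $\langle y,\Delta(z)\rangle$ vanishes at the cell boundaries and is affine in between, so it is zero. Its conditional variance integrates over $z$ to
$$2n\cdot\frac1{n^2}\cdot\frac1{6k}=\frac1{3kn}.$$
By Cauchy-Schwarz and Markov's inequality, $W(y)\le12/\sqrt{3kn}$ with probability at least $11/12$. Finally, $\langle y,\xi-\zeta\rangle$ is conditionally symmetric, so it is non-negative with probability at least $1/2$. All three events hold with probability at least $1/3-o(1)$. They imply $\langle y,\xi\rangle>cd\,W(y)$ for a small universal $c$.

For the table, Donsker's theorem shows that at each action $(\sqrt{24n}\,\bar Q,\sqrt{n/2}\,W)$ converges to $(g,\int_0^1|B|)$. Here $g$ is standard Gaussian and $B$ is an independent Brownian bridge. Kolmogorov's formula
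$$\mathbb P\big(\sup|B|\le r\big)=\frac{\sqrt{2\pi}}r\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8r^2)}$$
gives $\mathbb P(\int_0^1|B|<3/\sqrt{\log N})\ge N^{-1/7}$ for large $N$. Also $\mathbb P(g>\sqrt{\log N})\ge N^{-2/3}$ for large $N$. The actions are independent and $\frac17+\frac23<1$. So for large $N$, with limiting probability at least $1/3$, some action satisfies both inequalities. At that action $\bar Q>W\log N/21$.

**Part (ii).** Let $f_0$ be the identity, and let $f_1,\dots,f_r$ be the indicators of all values but one. Then $r\le d-2$, $\zeta=\xi$ and $W(y)=0$. By (11), $\langle y,\xi\rangle>0$ with probability tending to one.

**Part (iii).** Apply the construction to the rewards, with $f_0(R)=R$ and $f_l(R)=R^l$ for $1\le l\le d-2$. Then $\zeta=\xi$. Define $M_l$ in the same way for all larger $l$, and note that $\mathbb E\|M_l\|\le2^{-l}\sqrt{2d/n}$.

Let $\Phi$ be the standard Gaussian distribution function. Expanding $\Phi((z-R)/\tau)$ in powers of $R$, and using that $y$ is orthogonal to $M_1,\dots,M_{d-2}$, gives
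$$\langle y,\Delta(z)\rangle=\sum_{l\ge d-1}\frac{(-1)^l}{\tau^l\,l!}\,\Phi^{(l)}(z/\tau)\,\langle y,M_l\rangle.$$
Up to sign, $\Phi^{(l)}$ is the Gaussian density times the Hermite polynomial of degree $l-1$, whose second moment is $(l-1)!$. Thus $\int|\Phi^{(l)}(z/\tau)|\,dz\le\tau\sqrt{(l-1)!}$, and
$$\mathbb EW(y)\le\sqrt{\frac{2d}n}\sum_{l\ge d-1}\frac{\tau(2\tau)^{-l}}{\sqrt{l\cdot l!}}\le\frac{2\,(2\tau)^{2-d}}{\sqrt{n\,(d-1)!}}.$$
With probability at least $3/4$, $W(y)$ is at most four times this bound. By (11), $\langle y,\xi\rangle\ge c_2/\sqrt n$ with limiting probability at least $3/4$, for a universal $c_2>0$. On both events, $\langle y,\xi\rangle>\beta W(y)$ for every $\beta\le\frac{c_2}9(2\tau)^{d-2}\sqrt{(d-1)!}$. $\square$
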